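# Attention learns through gradual rank increase at standard initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, the change in a transformer's key–query matrices has low rank and gains rank gradually, even at the default initialization and under Adam. The original explanation needs diagonal weights, vanishing initialization and gradient flow. We remove these three restrictions in a high-dimensional data model. With full matrices at standard initialization, the update gains one rank at a time under gradient flow, under one-pass SGD on a nearly linear number of samples, and under the small-step limit of Adam. The theorem covers any depth under nondegeneracy conditions. For a softmax head with the cross-entropy loss, we verify these conditions and compute the stages.

## 1 Introduction

Training changes the attention weights of a transformer in a structured way. Boix-Adserà, Littwin, Abbe, Bengio and Susskind [1] found that the difference between the trained and initial attention matrices has low rank, and that this rank grows over time. Their main experiments use full matrices, the default initialization and Adam. Their theorem treats diagonal matrices, an initialization scale tending to zero, and gradient flow. This leaves open the question raised by the experiments:

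> *Why does the rank increase gradually when the initialization is not small and the optimizer is not gradient flow?*

A head with weights $W_Q,W_K\in\mathbb R^{d\times m}$ gives a pair of tokens $x_s,x_t\in\mathbb R^d$ the score
$$x_s^\top Mx_t,\qquad M=W_QW_K^\top/\sqrt m. \tag{1}$$
The standard initialization draws the entries of $W_Q,W_K$ from $N(0,1/d)$. The initial scores are then of order one, and $M(0)$ is far from every low-rank matrix, so the loss cannot be expanded around zero. Adam is a second obstacle. It rescales each entry separately, and this operation does not preserve rank.

**Main finding.** When $m$ is proportional to $d$, the matrix $M(0)$ has Frobenius norm close to $1$ but operator norm $O(m^{-1/2})$. We show that the Frobenius norm determines which loss is being optimized, while the operator norm determines how the rank grows. The initial matrix persists as Gaussian noise in the scores, and *training adds a low-rank update to it, one rank at a time*. The initial weights also dominate Adam's second moments, which makes its preconditioner almost constant within each head.

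**Theoretical contributions.** Our tokens have a fixed number of informative directions, whose joint law with the labels is arbitrary apart from a tail bound. All other directions carry Gaussian noise. We train the key and query matrices of every head.

**Theorem 1.1 (Informal).** *Let $d\to\infty$ with $m\asymp d$, and start from the standard initialization. Train with gradient flow, with one-pass SGD on $d\,\mathrm{polylog}(d)$ samples, or with the small-step limit of Adam. If a finite-dimensional limit system is nondegenerate, then training splits into stages of length $\Theta(\log d)$. Within each stage, $M(t)-M(0)$ converges in Frobenius norm to a fixed low-rank matrix in every head. Between stages, exactly one head gains exactly one rank. The matrices $M(t)$ themselves stay far from low rank.*

We then consider a softmax head trained with the cross-entropy loss to select a token, with Gaussian tokens and any labelling rule. Here we prove nondegeneracy whenever the labels are not separable and a correlation matrix has distinct leading singular values (Theorem 4.2). No assumption on the trajectory remains, and the $k$-th stage is a globally optimal rank-$k$ update of the initialization.

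### 1.1 Related work

**Relation to LoRA.** LoRA [2] constrains the update to have low rank. In Theorem 4.2, unconstrained training passes through the best update of each rank. Our theorem also agrees with the observation that trained weights are not themselves of low rank [3]. InRank [4] exploits gradual rank increase algorithmically, and its theory concerns linear networks.

**Incremental learning from small initialization.** Li, Luo and Lyu [5] introduced greedy low-rank learning for matrix factorization; see also [6]. Whole trajectories are understood for diagonal networks [7, 8], matrix sensing under restricted isometry [9], and whitened linear networks [10]. Our limit path is a version of the path in [5], for a smoothed loss and several heads. From [1] we take the division into plateaus and transitions, the logarithmic bookkeeping, and the form of the assumptions. Our rule for the transition times extends one conjectured for linear networks in [11].

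**High-dimensional dynamics.** Small initial overlaps are a known source of plateaus in high dimension [12, 13]. The closest result to ours is by Ben Arous, Erdogdu, Vural and Wu [14]. They prove sequential learning for a quadratic student and teacher from $N(0,1/d)$ weights, for gradient flow and for SGD on the Stiefel manifold. Their analysis uses a matrix Riccati equation and allows the teacher's rank to grow. See [15] for orthogonal multi-index models beyond small initialization. Our model class is related to attention-indexed models [16]. For these, Xu et al. [17] study matrices of extensive rank and weak recovery at sample size $\Theta(d^2\log d)$. We describe every stage of learning for a general nonlinear loss with finitely many informative directions.

**Adam.** Singh [18] reports that Adam [19] lacks the low-rank bias of gradient descent near zero initialization, and that sharing its second moment across coordinates restores the bias. We prove that in our setting this sharing happens by itself. Spectral dynamics of Adam in an aligned diagonal model are studied in [20]. We know of no earlier proof of gradual rank increase for an Adam dynamics with full matrices.

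### 1.2 Paper organization

Sections 2 and 3 define the data, the optimizers and the models. Section 4 states the main results. Section 5 gives a weaker bound that needs no data model, and Section 6 discusses limitations. The main proofs are in the appendices.

## 2 Preliminaries

Fix the numbers $n$ of tokens, $p$ of informative directions and $H$ of heads. We let $d\to\infty$ with $m/d$ bounded above and below, and put
$$\alpha=m^{-1/4},\qquad \Lambda=\log(1/\alpha)\sim\tfrac14\log d .$$
We write $\|\cdot\|$ for the Euclidean or operator norm. Constants $c,C>0$ do not depend on $d$.

**Data.** Let $A\in\mathbb R^{d\times p}$ have orthonormal columns, and let $Q=I-AA^\top$. The tokens are
$$x_s=Az_s+\xi_s,\qquad s\in[n].$$
The features $z=(z_1,\dots,z_n)$ and the label $y$ form a variable $\omega=(z,y)$ with any fixed law such that $z$ is sub-Gaussian. The vectors $\xi_s\sim N(0,Q)$ are independent of each other and of $\omega$.

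**Training.** The vector $\theta$ collects the matrices $W_Q^h,W_K^h$ for $h\in[H]$. Its entries start as independent $N(0,1/d)$ variables. Let $M=(M^1,\dots,M^H)$ be given by (1), and let $g(\theta)$ be the gradient of the loss on one sample. We study
$$
\begin{aligned}
&\text{gradient flow:} && \dot\theta=-\sqrt m\,\mathbb E g(\theta),\\
&\text{SGD:} && \theta_{i+1}=\theta_i-\eta\sqrt m\,g(\theta_i),\qquad \eta=1/(d\log^q d),\\
&\text{Adam flow:} && \dot\theta=-\mathbb E g(\theta)\big/\sqrt{\mathbb E g(\theta)^2}\quad\text{(entrywise)}.
\end{aligned}
$$
The factor $\sqrt m$ sets the unit of time. SGD uses a fresh sample at each step, its $i$-th iterate is assigned time $i\eta$, and $q$ is any sufficiently large constant. It therefore reaches time $O(\Lambda)$ with $O(d\log^{q+1}d)$ samples.

Adam flow is the equation obtained from stochastic Adam by sending the step size to $0$, then $\beta_2$ to $1$, and then the damping constant to $0$. See [21] for continuous-time limits of Adam. Our statements about Adam concern this flow.

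## 3 Attention networks with full weights

The *score vector* $S(M)$ lists, for each head $h$,
$$A^\top M^hA,\qquad A^\top M^{h\top}\xi_s,\ \ A^\top M^h\xi_s\quad(s\in[n]),\qquad \xi_s^\top M^h\xi_t\quad(s\ne t).$$
We call these the feature, mixed and noise scores. Their number does not depend on $d$.

**Definition 3.1.** A *smooth attention network* has a sample loss of the form $\ell(S(M);\omega)$. The function $\ell$ is $C^3$ in $S$, and it and its first three derivatives are bounded by a fixed polynomial in $\|S\|+\|z\|$. We write $\mathcal L(M)=\mathbb E\,\ell(S(M);\omega)$.

The score $x_s^\top M^hx_t$ is a function of $S(M)$ and $z$ when $s\neq t$. A minibatch of fixed size can be viewed as one sample with more tokens, so minibatches are covered.

**Example 3.2 (Deep transformer).** Take a residual transformer of any depth in which no token attends to itself. Let its value, output, feedforward and readout maps be fixed and act within the range of $A$. Every hidden token then has the form $Az_s'+\xi_s$, where $z_s'$ is a function of $S(M)$ and $z$, by induction on the layer. With GeLU activations and the cross-entropy loss, Definition 3.1 holds.

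**Example 3.3 (Token selection).** Let $H=1$, and let the $z_s$ be independent $N(0,I_p)$ vectors. Each position $s$ in a nonempty set of queries attends to a set $\mathcal T_s\subseteq[n]\setminus\{s\}$ of at least two positions. It has a label $y_s\in\mathcal T_s$, with an arbitrary law given $z$. The loss is
$$\ell=\sum_s\Big(\log\sum_{t\in\mathcal T_s}e^{x_s^\top Mx_t}-x_s^\top Mx_{y_s}\Big).$$

The initialization will enter through the *smoothed loss*
$$F(\Delta)=\mathbb E\,\ell(S(\Delta)+\zeta;\omega),$$
where $\zeta$ adds an independent $N(0,1)$ variable to each noise score. Let $\partial^h_{st}$ denote differentiation in the noise score $\xi_s^\top M^h\xi_t$. For Adam flow, put
$$\rho_h(\Delta)^2=\sum_{s\ne t}\mathbb E\big(\partial^h_{st}\ell(S(\Delta)+\zeta;\omega)\big)^2 .$$
For gradient flow and SGD, put $\rho_h=1$.

**Assumption 3.4 (For Adam flow only).** Every row of $A$ has norm $O(d^{-1/4})$. For every $h$ and every fixed $S$, we have $\sum_{s\ne t}\mathbb E(\partial^h_{st}\ell(S;\omega))^2>0$.

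The first condition holds with high probability for a uniformly random $A$. The second says that the loss is sensitive to each head, and it always holds in Example 3.3.

## 4 Incremental learning at standard initialization

Algorithm 1 constructs times $0=T_0<T_1<\dots<T_{K+1}\le\infty$ and updates $\Delta_0,\dots,\Delta_K$. The times do not depend on $d$. Each $\Delta_k^h$ has the form $ABA^\top$ for a matrix $B$ that does not depend on $d$. The integer $r\ge1$ bounds the ranks that we follow.

**Theorem 4.1 (Gradual rank increase).** *Consider a smooth attention network satisfying Assumptions 4.4–4.6. Train it from the standard initialization with gradient flow, with SGD, or, under Assumption 3.4, with Adam flow. Let $k\le K$, and let $I\subset(T_k,T_{k+1})$ be compact. With probability tending to one the dynamics exist up to time $\Lambda\max I$, and in probability*
$$\sup_{\tau\in I}\|M(\tau\Lambda)-M(0)-\Delta_k\|_F\to0,\qquad \sup_{\tau\in I}|\mathcal L(M(\tau\Lambda))-F(\Delta_k)|\to0 .$$
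*For $k<K$ we have $\operatorname{rank}\Delta_{k+1}^h=\operatorname{rank}\Delta_k^h+\mathbf 1\{h=h_k\}$. In contrast, each $M^h(\tau\Lambda)$ has Frobenius distance at least $1-o(1)$ from all matrices of rank $o(d)$.*

> **Algorithm 1 (Limit path).** Set $\Delta_0=0$ and $T_0=0$. Give each head $h$ clocks $b^h_1,\dots,b^h_{r+1}$, all starting at $0$. For $k=0,\dots,K$:
>
> 1. Let $\nu_h=\operatorname{rank}\Delta_k^h$. Let $\lambda^h_{k,1}\ge\lambda^h_{k,2}\ge\cdots$ be the singular values of $\nabla_hF(\Delta_k)/\rho_h(\Delta_k)$.
> 2. **(A) Plateau.** From time $T_k$, run each clock $b^h_j$ with $j>\nu_h$ at speed $\lambda^h_{k,j-\nu_h}$. Let $T_{k+1}$ be the first time a running clock reaches $1$, and let $h_k$ be its head. If none does, set $T_{k+1}=\infty$.
> 3. **(B) Transition.** If $k<K$, follow the escape orbit of head $h_k$, defined below, and call the limiting update $\Delta_{k+1}$.

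**Application: softmax attention.** In Example 3.3, let $c_1\ge c_2\ge\cdots$ be the singular values of
$$\Sigma=\sum_s\mathbb E[x_sx_{y_s}^\top]=A\Big(\sum_s\mathbb E[z_sz_{y_s}^\top]\Big)A^\top .$$
Call the labels *separable* if some $B\neq0$ satisfies $y_s\in\arg\max_{t\in\mathcal T_s}z_s^\top Bz_t$ almost surely for all queries $s$. Any positive amount of uniform label noise rules this out.

**Theorem 4.2 (Explicit stages).** *In Example 3.3, suppose that the labels are not separable and that $c_1>\dots>c_r>c_{r+1}$. Then Assumptions 4.4–4.6 hold with $K=r$ for all three optimizers. The update $\Delta_k$ has rank $k$, its singular vectors are the top $k$ singular vectors of $\Sigma$, and it minimizes $F$ among all matrices of rank at most $k$. For gradient flow and SGD, $T_k=1/c_k$. For Adam flow,*
$$T_k=\sum_{i=0}^{k-1}\rho(\Delta_i)\Big(\frac1{c_{i+1}}-\frac1{c_i}\Big),\qquad\text{where }1/c_0=0 .$$

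### 4.1 Intuition for the dynamics

We drop the head index when no confusion can arise. Put
$$U=\alpha W_Q,\quad V=\alpha W_K,\quad Z=\begin{pmatrix}U\\V\end{pmatrix},\quad P=ZZ^\top,\quad \operatorname{dil}(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$
Then $M=UV^\top$ is the upper right block of $P$. Gradient flow reads $\dot Z=\operatorname{dil}(-\nabla\mathcal L)Z$, and $\|Z(0)\|=O(\alpha)$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Z$, and let $\Pi_j$ project onto its top $j$ left singular vectors. The next lemma explains why it is the *difference* $M(t)-M(0)$ that has low rank.

**Lemma 4.3 (The bulk does not move).** *At all times,*
$$\|P-P(0)-\Pi_rP\|_F\le\|Z-Z(0)\|_F\,\big(\sigma_{r+1}+\|Z(0)\|\big)+2\sqrt r\,\|Z(0)\|^2 .$$

*Proof.* Let $\Pi^\perp=I-\Pi_r$, so that $P-\Pi_rP=\Pi^\perp P\Pi^\perp$. Multiply the identity
$$P-P(0)=(Z-Z(0))Z^\top+Z(0)(Z-Z(0))^\top$$
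by $\Pi^\perp$ on both sides. This gives the first term. The second term bounds $P(0)-\Pi^\perp P(0)\Pi^\perp=\Pi_rP(0)+\Pi^\perp P(0)\Pi_r$. ∎

So only the top singular directions matter, and they evolve under the smoothed loss. At stage $k$, a *state* is a tuple
$$\mathsf x=(P^h,\Pi^h_{\nu_h+1},\dots,\Pi^h_r)_{h\in[H]}$$
of symmetric matrices and nested orthogonal projectors of the indicated ranks. Let $\Delta^h$ be the upper right block of $P^h$. The limit system is, in each head,
$$\dot P=\mathcal GP+P\mathcal G,\qquad \dot\Pi_j=(I-\Pi_j)\mathcal G\Pi_j+\Pi_j\mathcal G(I-\Pi_j),\qquad \mathcal G^h(\Delta)=\frac{\operatorname{dil}(-\nabla_hF(\Delta))}{\rho_h(\Delta)} . \tag{2}$$
The second equation transports the range of $\Pi_j$ along $\dot w=\mathcal Gw$. It is the continuous form of subspace iteration [22].

**Part (A): plateau.** Write the singular value decomposition $\Delta_k^h=\sum_i s_iu_iv_i^\top$. The *sorted state* $\mathsf x_k$ has
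$$P_k^h=\sum_is_i\binom{u_i}{v_i}\binom{u_i}{v_i}^{\!\top}.$$
Its projector $\Pi_j^h$ projects onto the range of $P_k^h$ together with the top $j-\nu_h$ eigenvectors of $\mathcal G^h(\Delta_k)$. Near this state, $\sigma_j^h$ grows exponentially at rate $\lambda^h_{k,j-\nu_h}$. Thus $\sigma_j^h\approx\alpha^{1-b_j^h}$, which explains the clocks.

**Part (B): transition.** When a clock reaches $1$, one singular value becomes of order one. The state then follows the *escape orbit*. This is the solution of (2) that leaves $\mathsf x_k$ at time $-\infty$ with one extra rank in head $h_k$. Lemma B.1 defines it precisely and shows that it is unique.

**Adam.** The second moment of an entry of the gradient in $U$ is proportional to the squared norm of the corresponding column of $V$. Columns start with norm about $\alpha$. We prove that the learned update spreads over all $m$ columns and moves each by only about $\alpha^2$. Adam therefore divides the whole gradient of a head by nearly the same number.

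### 4.2 Assumptions on the limit path

The assumptions concern only the finite-dimensional system (2). They parallel the three trajectory assumptions of [1].

**Assumption 4.4 (No ties).** For $k\le K$ and every $h$, we have $\lambda^h_{k,1}>\dots>\lambda^h_{k,r+1-\nu_h}$. For $k<K$, the time $T_{k+1}$ is finite, exactly one running clock reaches $1$ at that time, and its index is at most $r$.

**Assumption 4.5 (Nondegenerate minima).** For $k\le K$, the update $\Delta_k$ is a critical point with positive definite Hessian of $F$ restricted to tuples with the same ranks. This is required in dimension $d=p+1$.

**Assumption 4.6 (Transitions end in sorted states).** For $k<K$, the escape orbit converges. Its limit has one more rank than $\Delta_k$ in head $h_k$, and the same ranks in the other heads. After dropping the redundant projector onto the range of $P^{h_k}$, this limit is the sorted state $\mathsf x_{k+1}$.

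## 5 A rank bound for arbitrary data

The small operator norm of the initialization limits the growth of the rank even without a data model, and even when all layers are trained.

**Proposition 5.1.** *Take any network with a nonnegative $C^1$ loss that depends on the weights of a given head only through $M$. Initialize that head and train it by gradient flow as in Section 2. Let all other parameters follow gradient flow with any learning rates. Suppose that the initial loss is $O(1)$ and that $\|\nabla_M\mathcal L\|_F\le B$ during training, for a constant $B$. For fixed $\tau$, with probability tending to one, $M(\tau\Lambda)-M(0)$ is within $o(1)$ in Frobenius norm of a matrix of rank at most $B^2\tau^2$.*

*Proof.* The top $j$ eigenvalues of $\operatorname{dil}(-\nabla_M\mathcal L)$ sum to at most $B\sqrt j$. So $j$-dimensional volumes grow at most at this rate, and $\sigma_1\cdots\sigma_j\le(C\alpha)^je^{B\sqrt j\,t}$. At $t=\tau\Lambda$ this gives $\sigma_j\le C\alpha^{1-B\tau/\sqrt j}$. The exponent is positive for $j=\lfloor B^2\tau^2\rfloor+1$.

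Since $\int\|\dot Z\|_F^2$ is at most the initial loss, $\|Z-Z(0)\|_F=O(\sqrt\Lambda)$. Apply Lemma 4.3 with $r=j-1$. ∎

## 6 Discussion

We have shown that gradual rank increase does not require a small initial function or a rotation-invariant optimizer. In high dimension, the standard scaling of attention supplies the separation of time scales.

**Limitations.** Theorem 4.1 trains only keys and queries. The product of the value and output matrices has no factor $m^{-1/2}$, so the argument does not apply to it. We assume Gaussian noise outside the informative directions, $m\asymp d$, and that no token attends to itself. Adam is treated through its flow. We verify Assumptions 4.4–4.6 for Example 3.3, but not for deep networks. Finally, $m^{-1/4}$ decays slowly, so stages should overlap at practical sizes.

**Future directions.** It would be useful to treat Adam with a finite step size and to let the number of informative directions grow. Another question is whether pretrained weights can play the role of the random initialization, which would connect these dynamics to LoRA fine-tuning.

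## Appendix A. Verification of the assumptions for softmax attention (Theorem 4.2)

The tokens are independent standard Gaussians, so $F(\Delta)=\Psi(\Delta)-\langle\Sigma,\Delta\rangle$ with
$$\Psi(\Delta)=\sum_s\mathbb E\log\sum_{t\in\mathcal T_s}e^{x_s^\top\Delta x_t+\zeta_{st}} .$$
Each query is independent of its keys. Hence $\Psi$ is invariant under separate left and right orthogonal transformations. Its Hessian in a direction $B\ne0$ is a sum of expected softmax variances of $x_s^\top Bx_t$, so it is positive. For $\Delta=ABA^\top$, Jensen's inequality in $\zeta$ and nonseparability give
$$F(\Delta)\ge\sum_s\mathbb E\big[\max_{t\in\mathcal T_s}z_s^\top Bz_t-z_s^\top Bz_{y_s}\big]\ge c\|B\|_F .$$

**The plateaus.** Choose left and right bases in which $\Sigma=\operatorname{diag}(c_i)$, and put $\psi(\mu)=\Psi(\operatorname{diag}\mu)$. This function is strictly convex and even in each coordinate. By sign symmetry, $\nabla\Psi$ is diagonal at diagonal matrices.

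Let $\mu^k$ minimize $\psi(\mu)-\sum_ic_i\mu_i$ over vectors supported on $[k]$, and put $\Delta_k=\operatorname{diag}\mu^k$. For $i\le k$ we have $\partial_i\psi(\mu^k)=c_i>0$, so $\mu_i^k>0$. Therefore $\Delta_k$ has rank $k$, and
$$-\nabla F(\Delta_k)=\operatorname{diag}(0,\dots,0,c_{k+1},c_{k+2},\dots).$$
Clock $j$ thus runs at speed $c_j/\rho(\Delta_k)$. This gives Assumption 4.4 and the stated times. Von Neumann's trace inequality shows that $\Delta_k$ minimizes $F$ over matrices of rank at most $k$.

**The Hessian.** Parametrize nearby rank-$k$ matrices as $e^{\Omega}(\Delta_k+B)e^{-\Omega'}$. Here $B$ is supported on the upper left $k\times k$ block, and $\Omega,\Omega'$ are skew-symmetric and supported on the off-diagonal blocks. The linear term of $F$ vanishes, and the quadratic term is
$$\tfrac12\nabla^2\Psi(\Delta_k)[B,B]+\sum_{i\le k<j}\mu_i^k\Big(\tfrac{c_i}2\big(\Omega_{ji}^2+\Omega_{ji}'^2\big)-c_j\Omega_{ji}\Omega'_{ji}\Big).$$
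It is positive definite because $c_j<c_i$. This is Assumption 4.5.

**The transitions.** Consider the states with $P=\sum_{i\le k+1}\mu_i\binom{e_i}{e_i}\binom{e_i}{e_i}^\top$ and with $\Pi_j$ projecting onto the span of $\binom{e_i}{e_i}$, $i\le j$. They form an invariant manifold of (2), on which
$$\dot\mu_i=2\mu_i\big(c_i-\partial_i\psi(\mu)\big)/\rho .$$
By Lemma B.1 this manifold contains the escape orbit, along which $\mu_1,\dots,\mu_{k+1}>0$. The function $\sum_{i\le k+1}(\mu_i-\mu_i^{k+1}\log\mu_i)$ has compact sublevel sets in the open orthant. Its derivative along the flow is
$$-\frac2\rho\big\langle\mu-\mu^{k+1},\nabla\psi(\mu)-\nabla\psi(\mu^{k+1})\big\rangle,$$
which is negative unless $\mu=\mu^{k+1}$. So the orbit converges to the sorted state of $\Delta_{k+1}$. This proves Assumption 4.6 and identifies the $\Delta_k$ with the output of Algorithm 1. ∎

## Appendix B. Proof of Theorem 4.1

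We prove one deterministic statement about perturbed trajectories, Proposition B.2. We then show that each optimizer satisfies its hypotheses.

### B.1 The initialization

Standard Gaussian concentration gives events of probability tending to one on which the following hold for all heads.

- **(I1)** $\|Z^h(0)\|\le C\alpha$. The $2p\times m$ matrix stacking $A^\top U^h(0)$ and $A^\top V^h(0)$ has all singular values at least $c\alpha$.
- **(I2)** $\langle M^h(0),M^{h'}(0)\rangle\to\mathbf 1\{h=h'\}$ and $\langle M^h(0),M^{h'}(0)^\top\rangle\to0$.
- **(I3)** Every column $w_0$ of $U^h(0)$ or $V^h(0)$ satisfies $\|w_0\|_\infty+\|A^\top w_0\|\le\alpha^3\log d$ and $\big|\|w_0\|/\alpha-1\big|\le\alpha^2\log d$.

By (I1), $\|P^h(0)\|_F\le C_0$ for a constant $C_0$. Further events of high probability are added in Sections B.6 and B.7. It suffices to prove convergence along an arbitrary sequence of outcomes in these events, and we may pass to subsequences.

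### B.2 The limit system near a sorted state

Fix a stage $k$ and a dimension larger than $p$, and let $J=\operatorname{diag}(I,-I)$. We define two manifolds of states near $\mathsf x_k$.

- In $\mathcal X$, every $P^h$ is positive semidefinite of rank $\nu_h$ and satisfies $P^hJP^h=0$. Its range lies in the ranges of the projectors of head $h$.
- For $k<K$, the manifold $\mathcal X^+$ imposes the same conditions on the heads $h\ne h_k$. In head $h=h_k$, write $\Pi=\Pi^h_{\nu_h+1}$. There we require $\Pi J\Pi=0$ and $P^h=\Pi P^h\Pi$, and we let $\chi$ be the determinant of $P^h$ on the range of $\Pi$.

Both are invariant under (2), because $\mathcal GJ+J\mathcal G=0$.

**Lemma B.1.** *The state $\mathsf x_k$ is a hyperbolic sink in $\mathcal X$. In $\mathcal X^+$ it is hyperbolic with a one-dimensional unstable manifold. Exactly one branch of this manifold has $\chi>0$, and we call it the escape orbit. It lies in every invariant submanifold of $\mathcal X^+$ through $\mathsf x_k$ on which $\chi$ has nonzero differential. In particular it is supported on the range of $A$ and does not depend on the dimension.*

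*Proof.* First, Assumption 4.5 holds in every dimension larger than $p$. The gradient at $\Delta_k$ is supported on the range of $A$, by Lemma C.1. Reflecting one noise coordinate at a time splits the restricted Hessian into a feature block and identical blocks, one for each noise coordinate.

In $\mathcal X$, the matrix $P$ is determined smoothly by $\Delta$. Its diagonal blocks are $(\Delta\Delta^\top)^{1/2}$ and $(\Delta^\top\Delta)^{1/2}$. Hence
$$\dot\Delta=-\rho^{-1}\big((\Delta\Delta^\top)^{1/2}\nabla F+\nabla F\,(\Delta^\top\Delta)^{1/2}\big).$$
This is a gradient flow of $F$ for a Riemannian metric on the fixed-rank manifold. By Assumption 4.5, $\Delta_k$ is a hyperbolic sink for it, and $\mathcal G(\Delta_k)P_k=0$.

The projectors do not affect $\Delta$, so the linearization of (2) is block triangular. The remaining eigenvalues are the differences $\lambda_b-\lambda_a$ with $a<b$ and $a\le r-\nu_h$. Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\mathcal G^h(\Delta_k)$ on the kernel of $P_k^h$. These differences are negative by Assumption 4.4.

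In $\mathcal X^+$, the function $\chi$ has nonzero differential at $\mathsf x_k$. Its zero set is locally an invariant hypersurface contained in $\mathcal X$, so the eigenvalues along it are stable. Also $\dot\chi=2\operatorname{tr}(\Pi\mathcal G)\chi$, so the last eigenvalue is $2\lambda^{h_k}_{k,1}>0$.

The same equation produces this eigenvalue on any invariant submanifold where $\chi$ has nonzero differential. Such a submanifold therefore contains the unstable manifold. By Lemma C.1, the states supported on the range of $A$ are an example. ∎

We use the unstable manifold theorem in this form: near a hyperbolic equilibrium of a $C^1$ vector field, an orbit that stays in a small enough ball for all negative times lies on the unstable manifold. At a sink, such an orbit is constant.

### B.3 Admissible paths

Fix $T\in(T_K,T_{K+1})$. Let $R$ be $C_0+1$ plus the supremum of $\|P^h\|_F$ over all heads, sorted states and escape orbits.

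Consider a sequence, indexed by $d$, of piecewise $C^1$ paths $Z(t)$ on intervals $[0,t^*]\subseteq[0,T\Lambda]$. Suppose that they satisfy (I1), (I2) and $\max_h\|P^h(t)\|_F\le R$. We call the sequence *admissible* if
$$\dot Z^h=\mathcal A^hZ^h+\mathcal E^h$$
and the following conditions hold.

- **(a)** Uniformly in time, $\|\mathcal A\|_F=O(1)$, $\|\mathcal E\|_F\le\alpha^{3/2}$ and $\|\mathcal A^\top J+J\mathcal A\|=o(1/\Lambda)$.
- **(b)** Suppose that $\|M(t_d)-M(0)-\Delta\|_F\to0$ along a subsequence, for some times $t_d$ and some tuples $\Delta=\Delta(d)$ of bounded rank. Then $\|\mathcal A^h(t_d)-\mathcal G^h(\Delta)\|\to0$ along it.

A limit holds *on plateau $k$* if it holds uniformly for $t\le t^*$ with $t/\Lambda$ in any compact subset of $(T_k,\min(T_{k+1},T))$. Put $\sigma(t)=\max_h\|Z^h(t)\|$, and let $\Phi^h(t,s)$ be the solution operator of $\dot w=\mathcal A^hw$.

**Proposition B.2.** *For an admissible sequence:*

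1. *$\max_h\|P^h(t)\|_F\le R-\frac12+o(1)$ on $[0,t^*]$.*
2. *On plateau $k$, $\|M(t)-M(0)-\Delta_k\|_F\to0$ and $\|P^h(t)-P^h_k\|\to0$.*
3. *For $0\le s\le t\le t^*$ and large $d$,*
$$\|\Phi^h(t,s)\|\le\alpha^{-1-o(1)},\qquad\|\Phi^h(t,s)\|\,\sigma(s)\le\alpha^{-1+\gamma}. \tag{3}$$
*The constant $\gamma>0$ depends only on the limit path, $T$ and the bound on $\|\mathcal A\|$.*

To prove this, continue each path beyond $t^*$ with $\mathcal A=\mathcal G(M-M(0))$ and $\mathcal E=0$. Stop at time $T\Lambda$, or when some $\|P^h\|_F$ reaches $R$. By Lemma C.1, the continued sequence is admissible.

Condition (a) gives $\|Z-Z(0)\|_F=O(\Lambda)$. Differentiating $Z^\top JZ$ and using (a) also gives
$$\|Z^\top JZ\|=o(1). \tag{4}$$

Put $\bar\sigma_j=\max(\sigma_j,\alpha)$. Each $\log\bar\sigma_j$ has bounded derivative, by (a). Fix $0<c_0<1-\max_hb^h_{r+1}(T)$. Whenever $\bar\sigma^h_{r+1}=O(\alpha^{c_0})$ for all $h$, Lemma 4.3 and (b) give
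$$\|P-P(0)-\Pi_rP\|_F\to0,\qquad\|\mathcal A-\mathcal G(\Delta)\|\to0, \tag{5}$$
where $\Delta$ consists of the upper right blocks of the matrices $\Pi_rP$.

The *observed state* at stage $k$ is
$$\mathsf x(t)=(\Pi_r^hP^h,\Pi^h_{\nu_h+1},\dots,\Pi^h_r)_h .$$
Call times $t_d$ *separated* if, at these times and in every head, $\bar\sigma_{r+1}=O(\alpha^{c_0})$ and $\bar\sigma_{j+1}/\sigma_j\to0$ for $\nu_h<j\le r$. The next lemma takes limits of time-shifted paths, as in the theory of asymptotic pseudotrajectories [23].

**Lemma B.3 (Local limits).** *Let the times $t_d$ be separated. After passing to a subsequence and rotating the range of $Q$, the paths $u\mapsto\mathsf x(t_d+u)$ converge to an orbit of (2) in dimension $p'=p+2Hr$. The convergence is uniform for bounded $u$ with $t_d+u$ in the time domain. On the limit orbit, $P\succeq0$, $PJP=0$, and each $\Pi_j$ projects onto $j$ leading eigenvectors of $P$.*

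*Proof.* Separation persists over bounded times, so (5) applies. Let $e_a$ be a left singular vector of $Z$ with $a\le j$. Differentiating the spectral projector gives
$$(I-\Pi_j)\dot\Pi_je_a=(\sigma_a^2-P)^{-1}(I-\Pi_j)\dot Pe_a=(I-\Pi_j)\mathcal Ae_a+O\Big(\frac{\sigma_{j+1}^2}{\sigma_j^2}+\frac{\|\mathcal E\|}{\sigma_j}\Big),$$
where the inverse is taken on the kernel of $\Pi_j$. Also $\dot P=\mathcal AP+P\mathcal A^\top+o(1)$ and $\|P-\Pi_rP\|\to0$. Thus $\mathsf x$ satisfies the integral form of (2) up to $o(1)$ in operator norm.

Compare it with the exact solution through $\mathsf x(t_d)$. The components of both have rank at most $r$, so operator and Frobenius distances are comparable. Lemma C.1 and Grönwall's inequality show that the distance tends to zero on bounded intervals.

The state $\mathsf x(t_d)$ is supported on the range of $A$ and at most $2Hr$ further directions. By Lemma C.1, the exact solution keeps this support. Rotate it into a fixed space of dimension $p'$ and use compactness. The identity $PJP=0$ follows from (4), and the other two properties pass to the limit. ∎

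### B.4 Induction over the stages

Define the levels $\beta_j^h(t)=\Lambda^{-1}\log(\bar\sigma^h_j(t)/\alpha)$. We claim that there are separated times $t_k=(T_k+o(1))\Lambda$ with $\mathsf x(t_k)\to\mathsf x_k$ at which
$$\beta^h_j(t)=b^h_j(t/\Lambda)+o(1)\quad(\nu_h<j\le r),\qquad\beta^h_{r+1}(t)\le b^h_{r+1}(t/\Lambda)+o(1). \tag{6}$$

**Base case.** For bounded $t$, we have $\|Z(t)\|=O(\alpha)$ and $\|M(t)-M(0)\|_F\to0$. By (b),
$$Z(t)=e^{t\mathcal G(0)}Z(0)+o(\alpha).$$
This remains true at times $t_0\to\infty$ that grow slowly enough, and we take $t_0=o(\Lambda)$.

Fix $j\le r$. By (I1), the projection of $Z(t_0)$ onto the top $j$ eigenvectors of $\mathcal G(0)$ has $j$ singular values at least $c\alpha e^{\lambda_{0,j}t_0}$. The complementary projection has norm at most $C\alpha e^{\lambda_{0,j+1}t_0}$. So the times $t_0$ are separated, the projectors converge to the sorted ones, and (6) holds.

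**Part (A).** Assume the claim for $k$. Take a small $\delta<\frac12$ for which the unstable manifold theorem applies in the closed $\delta$-ball about $\mathsf x_k$, in dimension $p'$. Let $t'$ be the first time after $t_k$ at which one of the following occurs:

- $\mathsf x(t)$ has Frobenius distance $\delta$ from $\mathsf x_k$;
- $\bar\sigma^h_{r+1}=\alpha^{c_0}$ for some $h$;
- $t=T\Lambda$.

Until then (5) gives $\|P\|_F\le R-\frac12+o(1)$, so the path does not stop earlier.

For almost every time at which $\sigma_j\ge\alpha$, we have $\frac{d}{dt}\log\sigma_j=e^\top\mathcal Ae+O(\alpha^{1/2})$ for some corresponding left singular vector $e$. On $[t_k,t']$ it follows that
$$\tfrac{d}{dt}\log\sigma_j=\lambda_{k,j-\nu_h}+O(\|\mathsf x-\mathsf x_k\|_F)+o(1)\qquad(\nu_h<j\le r). \tag{7}$$
The same expression with $j=r+1$ is an upper bound for $\frac d{dt}\log\bar\sigma_{r+1}$, since $e$ is then orthogonal to the range of $\Pi_r$.

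For small $\delta$, Assumption 4.4 now has two consequences. The ratios $\bar\sigma_{j+1}/\sigma_j$ decrease, so separation persists. Also, each $\sigma_j$ with $\nu_h<j\le r$ grows at an exponential rate bounded below.

Let $s_d\in[t_k,t']$ with $t'-s_d\to\infty$. These growing singular values are bounded at $t'$, so they tend to zero at $s_d$. The local limit at $s_d$ therefore lies in $\mathcal X$. If $s_d-t_k$ is bounded, it passes through the equilibrium $\mathsf x_k$. If $s_d-t_k\to\infty$, it stays in the ball for all negative times. In both cases it equals $\mathsf x_k$, by Lemma B.1.

Hence $\mathsf x(t)\to\mathsf x_k$ uniformly on $[t_k,t'-\sqrt\Lambda]$. By (7), the levels grow at the speeds of the clocks, up to a total error $o(1)$, with an upper bound only for index $r+1$. Levels cannot exceed $1+o(1)$. If $k<K$, the winning clock therefore forces $t'\le(T_{k+1}+o(1))\Lambda<T\Lambda$. Thus (6) holds on $[t_k,t']$ for every $k\le K$. By the choice of $c_0$, the second stopping condition does not occur.

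**Part (B).** Suppose that the first stopping condition occurs, as it must if $k<K$. The local limit at $t'$ passes through a point other than $\mathsf x_k$, so $t'-t_k\to\infty$. It stays in the ball for all negative times, so it cannot lie in $\mathcal X$.

Hence some $\sigma^h_j(t')$ with $\nu_h<j\le r$ stays bounded away from zero, and its level tends to $1$. By (6), this requires
$$k<K,\qquad t'/\Lambda\to T_{k+1},\qquad (h,j)=(h_k,\nu_{h_k}+1).$$
All other singular values with index larger than $\nu_h$ tend to zero. So the local limit lies in $\mathcal X^+$ and has $\chi>0$. By Lemma B.1 it is the escape orbit. This orbit is unaffected by the rotations in Lemma B.3.

By Assumption 4.6, we can take $t_{k+1}=t'+u_d$, with $u_d\to\infty$ slowly and $u_d=o(\Lambda)$, so that $\mathsf x(t_{k+1})\to\mathsf x_{k+1}$. During this transition, (5) gives $\|P\|_F\le R-1+o(1)$. The levels change by $o(1)$, so (6) persists. The running clocks of each head are strictly ordered at $T_{k+1}$, because their speeds have always been strictly ordered. So the times $t_{k+1}$ are separated, which completes the induction.

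For $k=K$, the argument shows that $t'=T\Lambda$. Together with (5), this proves parts 1 and 2 of Proposition B.2.

### B.5 Growth of perturbations

We prove part 3. We use the following observation here and in Section B.7. If a growth rate is $O(1)$ at all times and at most $o(1)$ on every plateau, then the growth factor over any subinterval is at most $e^{o(\Lambda)}=\alpha^{-o(1)}$.

Fix a head. By Assumption 4.4 and $b_{r+1}(T)<1$, there is $c>0$ such that $b_{r+1}(\tau)+c\tau<b_r(\tau)$ on $(0,T]$. Put
$$\mu(t)=\alpha^2\exp\big(2\Lambda b_{r+1}(t/\Lambda)+2ct\big)\le1,\qquad \mathcal W=(P+\mu I)^{-1/2}.$$
If $\dot w=\mathcal Aw$, direct differentiation gives
$$\tfrac d{dt}\|\mathcal Ww\|^2=\Big\langle \mathcal Ww,\ \mathcal W\big[\mu(\mathcal A+\mathcal A^\top)-\dot\mu I-\mathcal EZ^\top-Z\mathcal E^\top\big]\mathcal W\;\mathcal Ww\Big\rangle .$$
Since $\|\sqrt\mu\,\mathcal W\|\le1$ and $\|\mathcal WZ\|\le1$, the growth rate is $O(1)$, and $\mathcal E$ contributes only $O(\alpha^{1/2})$.

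On plateau $k$ we have $\sigma_{r+1}^2\ll\mu\ll\sigma_r^2$. Hence $\sqrt\mu\,\mathcal W=I-\Pi_r+o(1)$, and the matrix in the quadratic form equals
$$2(I-\Pi_r)\big(\mathcal G(\Delta_k)-(\lambda_{k,r+1-\nu_h}+c)I\big)(I-\Pi_r)+o(1).$$
Its largest eigenvalue is at most $o(1)$, because $\Pi_r$ converges to the sorted projector. Therefore
$$\|\Phi(t,s)\|\le\alpha^{-o(1)}\mu(s)^{-1/2}\le\alpha^{-1-o(1)}e^{-cs}.$$

Finally, $\sigma(s)\le C\min(1,\alpha e^{Cs})$. For $s\le\Lambda/(2C)$ this gains a factor $\alpha^{1/2}$. For larger $s$, the factor $e^{-cs}$ gains a fixed power of $\alpha$. This proves (3) and completes the proof of Proposition B.2. ∎

### B.6 Gradient flow and SGD

**Gradient flow.** Take $\mathcal A=\operatorname{dil}(-\nabla\mathcal L(M))$ and $\mathcal E=0$. Stop when some $\|P^h\|_F$ reaches $R$. Lemmas C.1 and C.2 give admissibility. By Proposition B.2 the path runs until $T\Lambda$, and part 2 applies.

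**SGD.** Let $\Xi=[A,\xi_1,\dots,\xi_n]$. The sample gradient in $M^h$ is $\widehat\nabla_h=\Xi\,\partial^h\ell\,\Xi^\top$, where the array $\partial^h\ell$ lists the derivatives of $\ell$ in the scores of head $h$.

Call a step *good* if $\|\Xi\|^2\le3nd$ and $\|\nabla\ell\|\le\log^ad$. Take the constant $a$ large. By the moment bound in Lemma C.1, a step from a point with $\max_h\|M^h\|_F\le R+1$ is then good with probability at least $1-d^{-10}$.

Consider the chain that skips all other steps. In each head it reads $Z_{i+1}=(I+\eta X_i)Z_i$, where $X_i$ is $\operatorname{dil}(-\widehat\nabla)$ on good steps and $0$ otherwise. Let $\bar X_i$ be the conditional mean of $X_i$ given the past. Since $\mathbb E\,\Xi\Xi^\top\preceq nI$,
$$\|X_i\|\le Cd\log^ad,\qquad\mathbb E[X_i^2\mid\text{past}]\preceq Cd\log^{2a}d\cdot I .$$

Define the martingale $B_0=I$, $B_{i+1}=(I+\eta(X_i-\bar X_i))B_i$. We use the matrix Freedman inequality [24, Corollary 1.3]. It states that a $2d\times2d$ martingale, with increments of norm at most $b$ and both predictable quadratic variations of norm at most $v$, ever moves by $u$ with probability at most $4d\exp\big(-\frac{u^2/2}{v+bu/3}\big)$.

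Stop $B_i$ when its norm exceeds $2$. Up to time $T\Lambda$ we may take $b=C\eta d\log^ad$ and $v=C\eta\Lambda d\log^{2a}d$. So for $q\ge2a+7$, with probability tending to one,
$$\max_i\|B_i-I\|\le\log^{-2}d .$$

Put $\tilde Z_i=B_i^{-1}Z_i$. Then, exactly,
$$\tilde Z_{i+1}=\big(I+\eta B_{i+1}^{-1}\bar X_iB_i\big)\tilde Z_i .$$
Interpolate $\tilde Z$ linearly, and stop when some $\|\tilde P^h\|_F$ reaches $R$. Until then, for $i=\lfloor t/\eta\rfloor$, we have $\|P_i-\tilde P(t)\|_F=o(1)$. By Cauchy–Schwarz, $\|\bar X_i-\operatorname{dil}(-\nabla\mathcal L(M_i))\|_F=O(d^{-4})$.

The interpolation solves $\frac{d}{dt}\tilde Z=\mathcal A\tilde Z$ with $\|\mathcal A-\bar X_i\|_F=O(\log^{-2}d)$. The matrix $\bar X_i$ is symmetric and anticommutes with $J$. Lemmas C.1 and C.2 therefore show that $\tilde Z$ is admissible.

By Proposition B.2, $\tilde Z$ runs until $T\Lambda$, and part 2 transfers to $Z_i$. There are $O(d\log^{q+1}d)$ steps. By a union bound, with probability tending to one none is skipped, and the chain coincides with SGD.

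### B.7 Adam flow

Write $\nabla_h=\nabla_h\mathcal L(M)$ and $\hat\rho_h^2=\sum_{s\ne t}\mathbb E(\partial_{st}^h\ell(S(M);\omega))^2$. Split the weights into noise rows and feature rows:
$$Y=Q[U^1,V^1,\dots,U^H,V^H],\qquad L=\operatorname{diag}(A^\top V^1,A^\top U^1,\dots,A^\top V^H,A^\top U^H).$$
Then $N=YL^\top$ is the matrix in Lemma C.3. The number $\kappa$ there is $O(\|Y\|)$ as long as $\|P^h\|_F\le R$.

Let $\Pi_*^h$ project $\mathbb R^m$ onto the span of the rows of $A^\top U^h(0)$ and $A^\top V^h(0)$. Put $\Pi_*=\operatorname{diag}(\Pi_*^1,\Pi_*^1,\dots,\Pi_*^H,\Pi_*^H)$. Each $\Pi_*^h$ is a uniformly random projector of rank $2p$, independent of $Y(0)$. Every initial column $w_0$ satisfies $\|w_0^\top Y(0)\|=O(\alpha^2)$, and projection gains a factor $O(\sqrt{\log d/m})$. So with probability tending to one,

- **(I4)** $\|w_0^\top Y(0)\Pi_*\|\le\alpha^3$ for every column $w_0$ of every $U^h(0)$ and $V^h(0)$.

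Fix $0<\epsilon<\min(1/4,\gamma/3)$. The bound on $\mathcal A$ below depends only on $R$ and $\ell$, so $\gamma$ does not depend on $\epsilon$. Let $t^*\le T\Lambda$ be the largest time up to which the flow exists, $\max_h\|P^h\|_F\le R$, and
$$\|Y\|\le\alpha^{1-\epsilon},\qquad\|w-w_0\|\le\alpha^{2-\epsilon},\qquad\big|\|w\|/\alpha-1\big|\le\alpha^{2-2\epsilon} \tag{8}$$
for every column $w$ of every $U^h$ and $V^h$. We improve each of these bounds on $[0,t^*]$. Factors of $\Lambda$ are absorbed into $\alpha^{-o(1)}$.

**Step 1: the preconditioner is almost constant.** Let $v_j$ be the $j$-th column of $V^h$. Adam flow reads
$$\dot U^h_{ij}=-\frac{\alpha\,(\nabla_hV^h)_{ij}}{\big(\mathbb E(e_i^\top\widehat\nabla_hv_j)^2\big)^{1/2}},$$
and similarly for $V^h$. By (I3), (8) and Assumption 3.4, Lemma C.3(iii) applies to $e_i$ and $v_j/\|v_j\|$ with $\vartheta=C\alpha^{1-\epsilon}$. So the denominator is $\alpha\hat\rho_h(1+O(\alpha^{2-2\epsilon}))$. It is positive, so the vector field is locally Lipschitz.

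Thus $\dot Z=\mathcal AZ+\mathcal E$, where
$$\mathcal A^h=\operatorname{dil}(-\nabla_h)/\hat\rho_h,\qquad|\mathcal E_{ij}|\le C\alpha^{2-2\epsilon}|(\mathcal AZ)_{ij}|,\qquad\|\mathcal E\|_F\le C\alpha^{2-2\epsilon}\sigma . \tag{9}$$
Lemmas C.1 and C.2 show that the path is admissible, so Proposition B.2 applies.

**Step 2: the noise rows stay small.** Let $D$ be diagonal, with entries $1/\hat\rho_h$ in the columns of head $h$. By parts (i) and (ii) of Lemma C.3,
$$\dot Y=-YL^\top\Gamma LD+O(\alpha^{2-2\epsilon}) \tag{10}$$
in operator norm. We claim that the solution operator of the linear part has norm $\alpha^{-o(1)}$.

On plateau $k$, Proposition B.2 and Lemma C.2 give limits $\Gamma\to\Gamma_k$, $D\to D_k$ and $LL^\top\to L_kL_k^\top$. Here $L_k$ is built like $L$, from factors of the $P_k^h$ with $\nu_h$ columns. Give these factors one additional small noise row $a$. This preserves the ranks, and Taylor expansion shows that $F$ changes by
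$$\tfrac12\,aL_k^\top\Gamma_kL_ka^\top+O(\|a\|^3).$$
The noise scores do not contribute at second order, because they involve two distinct tokens and have mean zero. Assumption 4.5 therefore gives $L_k^\top\Gamma_kL_k\succeq0$.

The nonzero eigenvalues of $L^\top\Gamma L$ are those of $(LL^\top)^{1/2}\Gamma(LL^\top)^{1/2}$. So $L^\top\Gamma L\succeq-o(1)I$ on the plateau. For a row vector solving $\dot a=-aL^\top\Gamma LD$, the quantity $aD_k^{-1}a^\top$ thus grows at rate at most $o(1)$ there. Its growth rate is $O(1)$ elsewhere, and changing $D_k$ between stages costs a constant factor. This proves the claim.

Variation of constants in (10) now gives
$$\|Y\|\le\alpha^{1-o(1)}. \tag{11}$$
Since $\|N\|\le\|Y\|\sigma$ and $\|Y\|\le C\sigma$, Lemma C.3 also gives
$$\|\nabla_hQ\|+\|Q\nabla_h\|\le\alpha^{1-o(1)}\sigma,\qquad\|Q\nabla_hQ\|\le\alpha^{2-o(1)}. \tag{12}$$

**Step 3: the feature rows stay near their initial span.** The matrix $(Z^h-Z^h(0))(I-\Pi_*^h)$ starts at zero. It solves the linear equation with generator $\mathcal A^h$ and forcing $(\mathcal A^hZ^h(0)+\mathcal E^h)(I-\Pi_*^h)$. Both blocks of $Z^h(0)(I-\Pi_*^h)$ lie in the range of $Q$. By (9) and (12), the forcing is therefore $O(\alpha^{2-2\epsilon}\sigma)$. The second bound in (3) gives
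$$\|L(I-\Pi_*)\|\le\alpha^{1+\gamma-2\epsilon-o(1)}\le\alpha .$$
With (I4), this yields $\|w_0^\top Y(0)L^\top\|=O(\alpha^3)$.

By (10), the row vector $w_0^\top(Y-Y(0))$ now solves the linear equation of Step 2 with forcing $O(\alpha^{3-2\epsilon})$. Its norm is thus at most $\alpha^{3-2\epsilon-o(1)}$. Since $N=YL^\top$,
$$\|w_0^\top N\|\le C\alpha^3+\alpha^{3-2\epsilon-o(1)}\sigma . \tag{13}$$

**Step 4: no column moves far.** Split $w_0$ into $AA^\top w_0$ and $Qw_0$. By (I3), (11), (13) and Lemma C.3,
$$\|\nabla_hw_0\|+\|\nabla_h^\top w_0\|\le\alpha^{3-o(1)}+\alpha^{3-2\epsilon-o(1)}\sigma .$$
The same bound holds for every column of $\mathcal AZ(0)$. By (8) and (9), every column of $\mathcal E$ then has norm at most $C\alpha^{4-3\epsilon}\le\alpha^3$. Apply both bounds in (3), column by column, to
$$\tfrac d{dt}(Z-Z(0))=\mathcal A(Z-Z(0))+\mathcal AZ(0)+\mathcal E .$$
We obtain
$$\|w-w_0\|\le\alpha^{2-o(1)}. \tag{14}$$

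**Step 5: the column norms hardly change.** For the $j$-th columns $u_j,v_j$ of a head,
$$\tfrac d{dt}\|u_j\|^2=-2u_j^\top\nabla_hv_j/\hat\rho_h+O(\alpha^4),$$
and the same holds for $\|v_j\|^2$. The feature parts of $u_j$ and $v_j$ have norm at most $\alpha^{2-o(1)}$, by (I3) and (14). Their noise parts have norm $O(\alpha)$. By (12), the derivative is at most $\alpha^{4-o(1)}$ in absolute value. Hence
$$\big|\|w\|/\alpha-1\big|\le\alpha^{2-o(1)}. \tag{15}$$

By (11), (14), (15) and part 1 of Proposition B.2, all the bounds defining $t^*$ are strict for large $d$. So $t^*=T\Lambda$.

### B.8 Concluding the proof

For each optimizer, part 2 of Proposition B.2 gives the convergence of the update, since $T\in(T_K,T_{K+1})$ was arbitrary. Lemma C.2 gives the convergence of the loss. The ranks are those of the limit path.

Finally, let $B$ have rank $o(d)$. Then $B-\Delta_k^h$ also has rank $o(d)$. Since $\|M^h(0)\|_F\to1$ and $\|M^h(0)\|^2=O(1/d)$, the Eckart–Young theorem gives
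$$\|M^h(\tau\Lambda)-B\|_F\ge\|M^h(0)-(B-\Delta_k^h)\|_F-o(1)\ge1-o(1).\qquad∎$$

## Appendix C. Technical lemmas

Call a function $\phi(S;\omega)$ *tame of order $j$* if it is $C^j$ in $S$, and it and its first $j$ derivatives are bounded by a fixed polynomial in $\|S\|+\|z\|$.

### C.1 Dimension-free regularity

**Lemma C.1.** *For $j\ge2$, we have $\|S(M)\|_{L^j}\le Cj\|M\|_F$. On Frobenius balls, $\nabla\mathcal L$, $\nabla F$ and $\mathcal G$ are bounded and Lipschitz in Frobenius norm, uniformly in $d$. Under Assumption 3.4, $\rho_h$ and $\hat\rho_h$ are bounded below on such balls.*

*The functions $F$ and $\rho_h$ are invariant under orthogonal transformations of the range of $Q$. If $\Delta$ is supported on a subspace containing the range of $A$, then so is $\nabla F(\Delta)$.*

*Proof.* Each score is a Gaussian polynomial of degree at most two, with second moment at most $\|M\|_F^2$. Here we use $s\ne t$. Gaussian hypercontractivity gives the moment bound.

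The formula $\langle\nabla\mathcal L(M),B\rangle=\mathbb E\langle\nabla\ell(S(M);\omega),S(B)\rangle$ and Hölder's inequality give the bounds on $\nabla\mathcal L$. The same argument applies to $\nabla F$ and $\rho_h^2$.

The function of $S$ in Assumption 3.4 is continuous and positive. The scores are independent of $\omega$ and lie in a fixed compact set with probability at least $\frac12$. This gives the lower bounds, and hence the bounds on $\mathcal G$.

Invariance follows from that of the law of $\xi$. For the last claim, let $u$ be orthogonal to the subspace. Every term of $u^\top\nabla_hF(\Delta)v$ or $v^\top\nabla_hF(\Delta)u$ contains a factor $u^\top\xi_s$. This factor is centered and independent of the other factors. ∎

### C.2 The initialization acts as Gaussian noise

**Lemma C.2.** *Assume (I1) and (I2). Let $\Delta=\Delta(d)$ have bounded rank and norm, and let $\|M-M(0)-\Delta\|_F\to0$. Then $\|\nabla_h\mathcal L(M)-\nabla_hF(\Delta)\|\to0$. For every $\phi$ that is tame of order $1$,*
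$$\mathbb E\phi(S(M);\omega)-\mathbb E\phi(S(\Delta)+\zeta;\omega)\to0 .$$
*The tuple $\Delta$ may depend on $M(0)$.*

*Proof.* Take any sequence of unit vectors $u,v$. Let $\Pi$ project onto the span of $u$, $v$, the range of $A$, and all row and column spaces of $\Delta$. Put $B^h=(I-\Pi)M^h(0)(I-\Pi)$. The rank of $\Pi$ is bounded and $\|M^h(0)\|\to0$, so $\|B-M(0)\|_F\to0$. By the moment and Lipschitz bounds of Lemma C.1, we may replace $M$ by $B+\Delta$.

The vector $S(B)$ has only noise scores, and it is independent of $\omega$ and the $\Pi\xi_s$. A linear combination $\sum a^h_{st}\xi_s^\top B^h\xi_t$ of its entries is a centered Gaussian quadratic form whose eigenvalues tend to zero uniformly. By (I2), its variance tends to $\sum(a^h_{st})^2$. Diagonalizing the form and applying Lyapunov's central limit theorem shows that $S(B)$ converges in law to $\zeta$.

All moments are bounded. So we can couple $S(B)$ and $\zeta$ at $L^2$ distance $o(1)$, jointly independently of $\omega$ and the $\Pi\xi_s$. Both $S(\Delta)$ and the scores of $uv^\top$ depend only on the $\Pi\xi_s$. Hölder's inequality now gives the claim about $\phi$, and also $u^\top(\nabla_h\mathcal L(M)-\nabla_hF(\Delta))v\to0$. ∎

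### C.3 Second-order expansions

Let $N=Q[M^1A,M^{1\top}A,\dots,M^HA,M^{H\top}A]$, so that the mixed scores of token $s$ are $N^\top\xi_s$. Let $\partial_s$ denote the gradient in these scores, and put
$$\Gamma=\sum_s\mathbb E\,\partial_s^2\ell(S(M);\omega),\qquad\kappa=\|N\|+\max_h\|QM^hQ\|^{1/2}.$$

**Lemma C.3.** *Suppose that $\|M\|_F=O(1)$ and $\kappa\le1$. With errors measured in operator norm:*

*(i) $Q\nabla_hQ=O(\kappa^2)$.*

*(ii) $Q[\nabla_1A,\nabla_1^\top A,\dots,\nabla_HA,\nabla_H^\top A]=N\Gamma+O(\kappa^2)$.*

*(iii) If $u,v$ are unit vectors and $\|A^\top u\|,\|A^\top v\|,|u^\top v|\le\vartheta\le1$, then $\mathbb E(u^\top\widehat\nabla_hv)^2=\hat\rho_h^2+O(\vartheta^2+\kappa^2)$.*

*Proof.* Fix unit vectors $u,v$. Let $\xi_s'$ be the projection of $\xi_s$ onto the span of $Qu$ and $Qv$. Write $S=S_0+S_1+S_2$. Here $S_0$ is computed from the vectors $\xi_s-\xi_s'$, the term $S_1$ consists of the mixed scores $N^\top\xi_s'$, and $S_2$ is the remaining change in the noise scores. In every $L^j$, we have $S_1=O(\kappa)$ and $S_2=O(\kappa^2)$.

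Let $\phi$ be tame of order $2$, and let $f(\xi')$ be a polynomial of bounded degree and bounded $L^2$ norm. Expand $\phi$ around $S_0$, and use that $(S_0,\omega)$ is independent of $\xi'$. This gives
$$\mathbb E[\phi(S)f]=\mathbb E\phi(S)\,\mathbb Ef+\big\langle\mathbb E\nabla\phi(S),\mathbb E[S_1f]\big\rangle+O(\kappa^2). \tag{16}$$
We have replaced $S_0$ by $S$ on the right side. This is allowed because the expansion with $f=1$ gives $\mathbb E\phi(S_0)=\mathbb E\phi(S)+O(\kappa^2)$, and because $\mathbb E\nabla\phi(S_0)=\mathbb E\nabla\phi(S)+O(\kappa)$. If $f$ is even, the middle term of (16) vanishes. If $f$ is odd, the whole expression is $O(\kappa)$.

For (i), take $\phi=\partial^h_{st}\ell$ and $f=(u^\top\xi_s)(v^\top\xi_t)$. This $f$ is even and centered.

For (ii), the left side equals $\sum_s\mathbb E[\xi_s(\partial_s\ell)^\top]$. Apply (16) with $f=u^\top\xi_s$ to the entries of $\partial_s\ell$. The vector $\mathbb E[S_1f]$ equals $N^\top u$ in the mixed scores of token $s$, and vanishes elsewhere.

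For (iii), the main part of $u^\top\widehat\nabla_hv$ is
$$\sum_{s\ne t}\partial^h_{st}\ell\cdot(u^\top\xi_s)(v^\top\xi_t).$$
The other terms are derivatives of $\ell$ multiplied either by linear forms in $\xi'$ of size $O(\vartheta)$, or by constants of size $O(\vartheta^2)$. For $s\ne t$ and $s'\ne t'$, Wick's formula gives
$$\mathbb E\big[(u^\top\xi_s)(v^\top\xi_t)(u^\top\xi_{s'})(v^\top\xi_{t'})\big]=\mathbf 1\{s=s',\,t=t'\}+O(\vartheta^2).$$
By (16), the square of the main part has mean $\hat\rho_h^2+O(\vartheta^2+\kappa^2)$. Its products with the linear terms involve odd polynomials and contribute $O(\vartheta\kappa)$. All remaining products contribute $O(\vartheta^2)$. ∎
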